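# A maximum principle for stabilization and slow slip in generalized Burridge-Knopoff models with bounded frictional weakening

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized Burridge-Knopoff (GBK) model, elastically coupled blocks rest on a rough surface, and frictional weakening makes them slip in avalanches. Stefanou (2020) stated that a linear feedback on the fluid pressure under each block, computed from a Riccati equation, stabilizes the model globally and steers it to a target when only bounds on friction are known.

Here we prove robust stabilization and tracking by following the largest coordinate of the state. The two proofs use no Riccati equation, Lyapunov matrix or eigenvalue. If the friction coefficient has a positive lower bound and weakens with bounded slopes, a local feedback with one explicit gain gives global asymptotic stability. For forward sliding, with Lipschitz friction and bounded effective normal force along the target, integral action reaches constant targets exponentially and follows moving ones with an explicit error bound.

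For large gains both controllers belong to Stefanou's Riccati family. The original statement, which allows every positive definite Riccati weight, is false, and we give a counterexample with two blocks. Under two-sided linear bounds on friction, every weight does work after multiplication by a large constant.

## 1 Introduction

The spring-block model of Burridge and Knopoff (1967) and its generalizations are standard analogs of a seismic fault. A slowly moving plate loads the blocks through springs. When friction drops faster than the springs unload, the stored energy is released in a sudden slip event. Fluid pressure changes the effective normal force, and hence the friction, so it can serve as a control input.

The main result of Stefanou (2020), hereafter S20, is that a linear pressure feedback can:

1. make the equilibrium of a GBK model globally asymptotically stable, and
2. with integral action, bring the blocks to prescribed positions.

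The only frictional data used are the smallest friction coefficient and the largest softening slopes. Our objective is a simpler proof of both assertions. As printed they need corrections, which we list in Section 2.3 and justify by counterexamples.

Feedback through the normal load was studied for one slider by Elmer (1998). The theory of S20 was developed further by Stefanou and Tzortzopoulos (2022), and sliding-mode, linear-quadratic and passivity-based designs followed (Gutiérrez-Oribio et al., 2023, 2024). We have not compared those three papers line by line, and our corrections concern only the 2020 preprint.

In control theory, an uncertain force that enters with the input is usually handled by a quadratic Lyapunov function (Barmish et al., 1983; Petersen, 1987). The closest general results are those of Zhao and Guo (2022) and Zhao (2026). They obtain global regulation of uncertain second-order systems by proportional-integral-derivative feedback, using block Lyapunov matrices and assuming a continuously differentiable force with bounded state derivatives.

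The tools used below are also classical. The sum of slip and slip rate is the usual sliding variable (Slotine & Li, 1991). Estimates in the maximum norm are those of diagonal dominance and invariant polyhedra (Coppel, 1965; Blanchini, 1999). Similar arguments at the boundary of a region are used in funnel and prescribed-performance control (Ilchmann et al., 2002; Bechlioulis & Rovithakis, 2014). Our contribution is to fit these tools to the GBK problem, so that the direction of friction does part of the work.

Section 2 gives the model and the claim of S20. Section 3 states the results, and Section 4 discusses them. The two main proofs are in Appendices A and B. Appendices C and D relate them to the printed claim and are not used in those proofs.

## 2 Theoretical model

### 2.1 Dynamics of the blocks

Let $u,v\in\mathbb R^n$ be the dimensionless slips and slip rates, and let $x=(u,v)$. The controlled system in Appendix C of S20 is

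$$
u'=v,\qquad v'=-Ku-2\zeta Kv+w+\mu\bar P,\qquad w_i=\bar s_i(\mu_{si}-\mu_i)N_i^0. \tag{1}
$$

Here $K$ is the connectivity matrix, which may be any real matrix, and $\zeta\ge0$ is the damping ratio. Block $i$ has reference normal force $N_i^0>0$, static friction coefficient $\mu_{si}$ and current friction coefficient $\mu_i$. We write $\mu=\operatorname{diag}(\mu_i)$ and $\bar s=\operatorname{diag}(\bar s_i)$, where $\bar s_i=\operatorname{sgn}v_i$. The applied pressure is $P=\bar s\bar P$.

A solution is a locally absolutely continuous function that satisfies the equations almost everywhere, with $\bar s_i$ free in $[-1,1]$ when $v_i=0$. This includes solutions in the sense of Filippov (1988). Our estimates hold for every solution and exclude blow-up, so uniqueness is not needed.

We use the norms $\|u\|=\max_i|u_i|$ and $\|K\|=\max_i\sum_j|K_{ij}|$. The Euclidean norm is $|\cdot|$.

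### 2.2 Friction and its bounds

The coefficients $\mu_i$ may depend on slip, slip rate, time or internal variables. We assume that numbers $\mu_{\min}>0$ and $s_u,s_v\ge0$ are known such that

$$
\mu_i\ge\mu_{\min},\qquad (\mu_{si}-\mu_i)N_i^0\le s_u|u_i|+s_v|v_i|. \tag{F1}
$$

This is weaker than the inequality used in S20, whose right-hand side is $\bar s_i(s_uu_i+s_vv_i)$.

For convergence to the origin, hardening must not lock a block elsewhere. We then also assume

$$
(\mu_i-\mu_{si})N_i^0\le s_u|u_i|+\omega(|v_i|), \tag{F2}
$$

where $\omega$ is nondecreasing and $\omega(0)=\omega(0^+)=0$. The controller does not need to know $\omega$. The static-to-kinetic laws adopted in S20 have $\mu_i\le\mu_{si}$, so they satisfy (F2) automatically, with $\omega=0$.

Apart from $\mu_{\min}$, our gains depend only on an upper bound for

$$
L=(1+4\zeta)\|K\|+s_u+2s_v .
$$

### 2.3 Input and the Riccati controller

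S20 chooses a weight $Q\succ0$ and sets

$$
\bar P=-\tfrac12B^T\Theta\,(x+\tilde x),\qquad A^T\Theta+\Theta A-\Theta BB^T\Theta=-Q,\qquad \Theta\succ0, \tag{2}
$$

where $\tilde x=(\tilde u,\tilde v)$ is a measurement error and

$$
A=\begin{bmatrix}0&I\\ s_uI-K&\ s_vI-2\zeta K\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \mu_{\min}I\end{bmatrix}.
$$

Global asymptotic stability is asserted for every $Q$, and for small errors with $x^T\Theta BB^T\Theta\tilde x\ge0$. To track a target $r$, the equation $e'=u-r$ is appended and (2) is applied to the enlarged pair $(A_a,B_a)$. The asserted conclusion is $u-r\to0$.

Appendix D shows that four corrections are needed:

1. The weight cannot be arbitrary.
2. Slip hardening must be limited, as it is in (F2).
3. The sign condition on $\tilde x$ does not suffice when friction differs between blocks. We impose it block by block, and also treat arbitrary bounded errors.
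4. Moving targets are in general not tracked exactly. Even constant targets require a bound on the effective normal force and the convention $\bar s=I$, which S20 adopts informally.

## 3 Controlling the dynamics of GBK systems

### 3.1 Stabilization

Each block feeds back the sum of its own slip and slip rate:

$$
\bar P=-k(z+\tilde z),\qquad z=u+v,\qquad \tilde z=\tilde u+\tilde v. \tag{3}
$$

Let $\eta\ge0$ be such that $\operatorname{sgn}(z_i)\tilde z_i\ge-\eta$ for all blocks and times. We may take $\eta=0$ if measurements are exact or, more generally, if $z_i\tilde z_i\ge0$. For any bounded error we may take $\eta=\sup\|\tilde z\|$. We measure the state by the norm $\rho=\max\{\|u\|,\|z\|\}$.

**Theorem 1.** *Assume (F1) and let $k\mu_{\min}\ge2L+8$. Every solution of (1) and (3) satisfies*

$$
\rho(t)\le\max\{\rho(0),\,2\eta\}. \tag{4}
$$

*If (F2) also holds, then for every $\varepsilon>0$*

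$$
\rho(t)\le\max\{\rho(0)+\varepsilon-\varepsilon t,\ \ 2\eta+2\varepsilon+\omega(\varepsilon)\}. \tag{5}
$$

*In that case $\limsup_{t\to\infty}\rho(t)\le2\eta$, and for $\eta=0$ the origin is globally asymptotically stable.*

For weakening laws and $\eta=0$ the convergence is exponential. Indeed, (5) with $\varepsilon=\rho(0)/4$ shows that $\rho$ is at least halved every three units of time.

### 3.2 Driving the blocks to a target by slow slip

For tracking we use the forward-sliding model, $\bar s=I$, with laws $\mu_i=\mu_i(u_i,v_i)$:

$$
u'=v,\qquad v'=-Ku-2\zeta Kv+\ell-\mu(N^0-P). \tag{6}
$$

The load $\ell_i=\mu_{si}N_i^0$ gives (1). We allow $\ell$ to depend on time, which includes the motion of the plate.

Let $r(t)$ be a target with locally absolutely continuous derivative, and put $\mu_i^*=\mu_i(r_i,r_i')$. Let $q(t)$ be the pressure that would produce the target motion:

$$
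r''=-Kr-2\zeta Kr'+\ell-\mu^*(N^0-q). \tag{7}
$$

The controller does not know $q$. We assume that $q$ is locally absolutely continuous, and we take the friction bounds about the target:

$$
\mu_i\ge\mu_{\min},\qquad |\mu_i-\mu_i^*|\,|N_i^0-q_i|\le s_u|u_i-r_i|+s_v|v_i-r_i'|. \tag{F3}
$$

For a Lipschitz law, it suffices to take for $s_u$ and $s_v$ its largest slopes times a bound on the effective normal force $|N_i^0-q_i|$. The controller is

$$
e'=u-r,\qquad P=-k\big(4e+4(u-r)+(v-r')\big). \tag{8}
$$

**Theorem 2.** *Assume (F3) and let $k\mu_{\min}\ge5L+49$. Put $y=u-r$ and $a=e+q/(4k)$. Every solution of (6) and (8) satisfies*

$$
\max\{\|a\|,\|y\|,\|y'\|\}(t)\le 9E_0\exp(-t)+\frac9k\int_0^t\exp(\tau-t)\,\|q'(\tau)\|\,d\tau, \tag{9}
$$

*where $E_0=4\|a(0)\|+4\|y(0)\|+\|y'(0)\|$. For a constant target and load, the state $(u,v,e)=(r,0,-q/(4k))$ is therefore globally exponentially stable. For a moving target, $u-r\to0$ and $v-r'\to0$ whenever $q'\to0$.*

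Suppose that the target moves forward at a small speed $\nu$. While the right-hand side of (9) is below $\nu/2$, every block slides forward at a rate between $\nu/2$ and $3\nu/2$. This is slow slip, and it is consistent with $\bar s=I$.

### 3.3 Riccati form of the controllers

Part (a) below places our controllers in the family of S20. Part (b) recovers the freedom in the choice of weight, up to a scalar factor.

**Proposition 3.**

*(a) For all large $k$, the law (3) equals (2) for some $Q\succ0$. Likewise, (8) is the Riccati law of $(A_a,B_a)$ for some positive definite weight, applied to $(y,y',e)$.*

*(b) Fix any $Q_0\succ0$ and let $\tilde x=0$. Assume (F1) and (F2) with $\omega$ linear. For all large $\gamma$, the law (2) with $Q=\gamma Q_0$ makes the origin of (1) globally exponentially stable. Under (F3), the same holds for the enlarged law and the target state of (6), if the target and load are constant.*

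## 4 Discussion and concluding remarks

### 4.1 What has been simplified

The argument of S20 solves a matrix Riccati equation, splits the derivative of a quadratic form into several terms, and expands in eigenvectors. Correct quadratic arguments must still produce a Lyapunov matrix and dominate the cross terms, and they use a two-sided linear bound on the unknown force.

Theorem 1 needs two scalar observations. If a slip $u_i$ is the largest coordinate, it cannot grow, because $u_i'=z_i-u_i$. If $z_i$ is the largest, the feedback dominates the elastic and softening forces. In the second case the block moves in the direction of $z_i$, so hardening only helps. A margin $\varepsilon$ turns these observations into convergence.

### 4.2 Implications for avalanches and chaos

For $\eta=0$, (4) gives $|u_i|\le\rho(0)$, $|v_i|\le2\rho(0)$ and $|P_i|\le k\rho(0)$ for every block at all times. A small disturbance therefore cannot grow into an avalanche. The gain does not depend on the number of blocks as long as $\|K\|$ stays bounded. With (F2) every solution converges, which excludes limit cycles and chaotic attractors.

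### 4.3 Limitations

As in S20, every block is measured and actuated, and the pressure acts without saturation, delay or diffusion. Our gains are sufficient but not optimal. We do not decide whether the unscaled weight $Q=I$ works for the parameter values simulated in S20.

Equation (1) treats each block as loaded to its static threshold in its direction of motion. The proof of (4) applies unchanged to the unreduced force $w_i=\ell_i-\bar s_i\mu_iN_i^0$ with $|\ell_i|\le\mu_{si}N_i^0$. In that model, however, blocks may stick away from the origin.

## Appendix A Robust stabilization

Both main proofs use one elementary fact. Let $M$ be the maximum of finitely many locally absolutely continuous functions $f_j$. Then $M$ is locally absolutely continuous and, for almost every $t$,

$$
M'(t)=f_j'(t)\quad\text{whenever } f_j(t)=M(t), \tag{A1}
$$

because $M-f_j\ge0$ has a minimum at such a time.

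**Proof of Theorem 1.** Take $\varepsilon=0$ for (4) and $\varepsilon>0$ for (5), reading $\omega(0)$ as $0$ in the first case. Set

$$
M=\max\{\|u\|,\ \|z\|+\varepsilon\},\qquad \delta=2\eta+2\varepsilon+\omega(\varepsilon).
$$

Note that $\|v\|=\|z-u\|\le2M$. We show that $M'\le-\varepsilon$ at almost every time when $M>\delta$. By (A1) it suffices to differentiate one coordinate that attains the maximum. We take it to be positive, since the other sign is symmetric.

*Case 1: $u_i=M$.* Then $u_i'=z_i-u_i\le-\varepsilon$.

*Case 2: $\|u\|<M$ and $z_i=M-\varepsilon$.* Then $v_i=z_i-u_i>-\varepsilon$, and so

$$
w_i\le(s_u+2s_v)M+\omega(\varepsilon).
$$

For $v_i>0$ this follows from (F1). For $-\varepsilon<v_i\le0$, which cannot occur if $\varepsilon=0$, it follows from (F1) and (F2). Since $M>\delta$, we have $\omega(\varepsilon)\le M$ and $z_i+\tilde z_i\ge M-\varepsilon-\eta\ge M/2$. Hence

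$$
z_i'=v_i+v_i'\le 2M+LM+M-\tfrac12k\mu_{\min}M\le-M\le-\varepsilon .
$$

Thus $M$ cannot rise through the level $\delta$, and above that level it falls at rate at least $\varepsilon$. Therefore $M(t)\le\max\{M(0)-\varepsilon t,\ \delta\}$. Since $\rho\le M\le\rho+\varepsilon$, this gives (4) and (5).

Letting $t\to\infty$ and then $\varepsilon\to0$ in (5) gives $\limsup\rho\le2\eta$. For $\eta=0$ this is global attraction, and (4) is Lyapunov stability. ∎

## Appendix B Robust tracking

**Proof of Theorem 2.** Put $b=2a+y$ and $z=4a+4y+y'$, so that $P-q=-kz$. Subtracting (7) from (6) gives

$$
y''=-Ky-2\zeta Ky'+(\mu^*-\mu)(N^0-q)-k\mu z .
$$

With $g=q'/k$, it follows that

$$
a'=b-2a+\tfrac14g,\qquad b'=z-2b+\tfrac12g,\qquad z'=f-k\mu z+g, \tag{B1}
$$

where $f=4y+4y'-Ky-2\zeta Ky'+(\mu^*-\mu)(N^0-q)$.

Let $M=\max\{\|a\|,\|b\|,\|z\|\}$. From $y=b-2a$ and $y'=z-4b+4a$ we get $\|y\|\le3M$ and $\|y'\|\le9M$. Then (F3) gives

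$$
\|f\|\le(48+5L)M\le(k\mu_{\min}-1)M.
$$

Whichever coordinate attains the maximum, (A1) and (B1) now give $M'\le-M+\|g\|$ almost everywhere. Integrating and using $M(0)\le E_0$ proves (9). For a constant target and load, $q'=0$. If $q'\to0$, the integral in (9) tends to zero. ∎

## Appendix C Riccati form

We use the linear-quadratic theorem (Kalman, 1960). If $(A,B)$ is controllable and $Q\succ0$, the Riccati equation in (2) has exactly one solution $\Theta\succ0$. Moreover, $x_0^T\Theta x_0$ is the minimum of $\int_0^\infty(x^TQx+|p|^2)\,dt$ over inputs $p$, subject to $x'=Ax+Bp$ and $x(0)=x_0$.

Both pairs of Section 2.3 are controllable, since linear feedback turns them into chains of integrators. Below, $(A,B)$ denotes either pair.

**Proof of Proposition 3(a).** For the first pair use the coordinates $\xi=u$ and $z=u+v$. For the second use $\xi=(e,\,2e+u)$ and $z=4e+4u+v$. Define $\Theta_0\succ0$ by $x^T\Theta_0x=|\xi|^2+|z|^2$. Only $z$ contains $v$, so $B^T\Theta_0x=\mu_{\min}z$.

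At points with $z=0$, the flow $x'=Ax$ has $\xi'=-\xi$ in the first case and $\xi'=(\xi_2-2\xi_1,\,-2\xi_2)$ in the second. In both cases $x^T\Theta_0Ax\le-|\xi|^2$ there. Completing the square gives a constant $C$ such that, for all $x$,

$$
x^T\Theta_0Ax\le-\tfrac12|\xi|^2+C|z|^2 .
$$

Take $\Theta=\theta\Theta_0$ with $\theta=2k/\mu_{\min}$, and define $Q$ by the Riccati equation. Then $-\frac12B^T\Theta x=-kz$ and

$$
x^TQx\ge\theta|\xi|^2+(4k^2-2\theta C)|z|^2 .
$$

Hence $Q\succ0$ for $k>C/\mu_{\min}$. ∎

**Proof of Proposition 3(b).** This is the standard quadratic argument (cf. Barmish et al., 1983; Petersen, 1987). Let $\Theta_\gamma$ correspond to $\gamma Q_0$, with $\gamma\ge1$. The minimum property gives $\Theta_\gamma\preceq\gamma\Theta_1$. The Riccati equation then shows that $p=B^T\Theta_\gamma x$ satisfies $|p|\le C_1\sqrt\gamma\,|x|$, with $C_1$ independent of $\gamma$.

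The closed loop is

$$
x'=Ax+\mu_{\min}^{-1}B\big(\psi-\tfrac12\mu p\big),\qquad \psi=w-s_uu-s_vv,
$$

and the friction bounds give $|\psi|\le C_2|x|$. Since $\mu\succeq\mu_{\min}I$,

$$
(x^T\Theta_\gamma x)'\le-\gamma\,x^TQ_0x+2\mu_{\min}^{-1}C_1C_2\sqrt\gamma\,|x|^2 .
$$

The right-hand side is negative definite for large $\gamma$.

For a constant target, let $F$ be the block of $B_a^T\Theta_\gamma$ that multiplies $e$. The $(e,e)$ block of the Riccati equation reads $F^TF=\gamma(Q_0)_{ee}$, so $F$ is invertible. Hence exactly one value of $e$ gives $P=q$ at $(u,v)=(r,0)$. Measure $x$ from that state and repeat the estimate with $w=(\mu^*-\mu)(N^0-q)$. ∎

If all $\mu_{si}$ equal one value $\mu_s$, the stabilization in (b) also tolerates the small errors allowed in S20. With $\tilde p=B^T\Theta_\gamma\tilde x$, the extra term in the derivative is $-(\mu_s/\mu_{\min})\,p^T\tilde p+O(|x|^2|\tilde x|)$. Its first part is nonpositive by the sign condition, and its second part is absorbed when $\sup|\tilde x|$ is small.

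## Appendix D Counterexamples to the unrestricted statement

### D.1 The weight cannot be arbitrary

Take two blocks with $K=I$, $\zeta=100$, $s_u=0$, $s_v=200$, $\mu_{si}=0.8$, $\mu_{\min}=0.5$ and

$$
\mu_i=\max\{0.5,\ 0.8-200\,(|v_i|-1)_+/N_i^0\}.
$$

This rate-weakening law satisfies (F1), (F2) and the inequality of S20. The system $x'=Ax$ is $u'=v$, $v'=-u$. Let

$$
\Lambda=\begin{bmatrix}2&3\\-1&-1\end{bmatrix},\qquad R=\begin{bmatrix}3&5\\5&14\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad z=v+\Lambda u .
$$

Define $\Theta\succ0$ by $x^T\Theta x=160(u^TRu+z^TDz)$, so that $B^T\Theta x=80Dz$. Define $Q$ by the Riccati equation. Using $u^TR\Lambda u=|u|^2$ and $\Lambda^2=\Lambda-I$, we find

$$
\frac{x^TQx}{320}=|u|^2-u_1(z_1+8z_2)-u_2(2z_1+17z_2)+18z_1^2+183z_2^2 .
$$

The minimum over $u$ is $(67z_1^2-84z_1z_2+379z_2^2)/4$, which is positive definite. So $Q\succ0$ is a permitted weight.

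For $\|v\|<1$ and $\tilde x=0$, the closed loop is exactly

$$
u''+(200I+32D)u'+(I+32D\Lambda)u=0 .
$$

Its characteristic polynomial is $(\lambda^2+232\lambda+65)(\lambda^2+296\lambda-95)+96^2$, in which the coefficient of $\lambda$ is $-2800$. A monic real polynomial with a negative coefficient has a root with positive real part. The origin is therefore unstable. All inequalities are strict, so the example persists when the blocks are weakly coupled. The mechanism is destabilization by damping (Ziegler, 1952).

The step that fails in S20 is the estimate of the term called $\Omega_2$. It infers $x^T\Theta\bar\Psi_2\le0$ from $x^T\bar\Psi_2\le0$ and $\Theta\succ0$, and this implication is false.

### D.2 Slip hardening can lock a block

Take one block with $\mu=\mu_s+h|u|$ and $h>0$. Both (F1) and the inequality of S20 hold with $s_u=s_v=0$. Under any law $\bar P=-k_uu-k_vv$,

$$
v'\to-(K+\mu k_u)u\mp hN^0|u|\qquad\text{as } v\to0^\pm .
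$$

If $hN^0>|K+\mu_sk_u|$, the acceleration points toward $v=0$ from both sides for all small $u\ne0$. These states are at rest, so the origin is not attractive.

### D.3 The summed sign condition on errors

Take two blocks with constant coefficients $\mu_1\ne\mu_2$ and $s_u=s_v=0$. The matrices $\Theta$ permitted in (2) form an open set, so we may choose one whose velocity block has an off-diagonal entry $\theta_{12}\ne0$.

Let $J$ be the rotation by a right angle, and choose $\tilde x$ linear in $x$ with $B^T\Theta\tilde x=\beta JB^T\Theta x$. This error is small near the origin, and $x^T\Theta BB^T\Theta\tilde x=0$. The closed loop is linear. Its trace is affine in $\beta$, with slope $\pm\frac12\mu_{\min}(\mu_1-\mu_2)\theta_{12}\ne0$. For a suitable $\beta$ the trace is positive, and the origin is unstable.

### D.4 Limits of linear tracking

Take one block in (6) with $P=-k_ee-k_uu-k_vv$. Suppose that friction depends only on slip and has slope $-\sigma$ at a constant target. The linearization has characteristic polynomial

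$$
\lambda^3+(2\zeta K+\mu^*k_v)\lambda^2+\big(K+\mu^*k_u-\sigma(N^0-q)\big)\lambda+\mu^*k_e .
$$

For fixed gains and $\sigma>0$, it is unstable once $N^0-q$ is large. The gain must therefore depend on a bound for this force.

With constant friction and load the loop is linear, and asymptotic stability makes all the coefficients above positive. For $r=\nu t$ with $\nu\neq0$, substituting an affine solution gives

$$
u-r\to-\frac{\nu(K+\mu k_u)}{\mu k_e}\ne0 .
$$

So moving targets are in general not tracked exactly.

Finally, suppose that $\bar s=\operatorname{sgn}v$ is kept in (1), at a constant target with $\mu^*<\mu_s$. For any continuous feedback $\bar P$, the acceleration jumps upward by $2(\mu_s-\mu^*)N^0$ across $v=0$. On at least one side it points away from $v=0$ and is bounded away from zero near the target. The target is then unstable.
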